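# How Many Reputation Labels Does a Crowdsourcing Website Need? Protocols in Which the Worker Keeps the Books

Claude

*Autonomous unpublished manuscript*

*Abstract*—A crowdsourcing website that pays in advance can deter free-riding by giving each worker a reputation label and isolating workers with poor records. We ask how many labels are needed to bring long-run welfare within a fraction ε of Pareto efficiency. We use the model of Zhang and van der Schaar, with a fixed wage above the cost of effort and a fixed, known report error, and we allow labels to be updated at random and partly hidden. We first show that Ω(1/ε) labels are needed if labels are public, or if the worker's strategy depends only on what he is currently shown. We then prove that, without these restrictions, Θ(log(1/ε)) labels are necessary and sufficient for workers with discount factor at least 1−ε²⁴. In our protocol the worker keeps his own record. He communicates only through his noisy effort, and the website audits one secret digit of the record. The guarantee holds for every best response. Finally, we show that the number of labels times the number of the worker's memory states must be Ω(1/ε), and that an explicit ε-best response to our protocol meets this bound up to logarithmic factors.

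## I. Introduction

Crowdsourcing websites let requesters buy small tasks from workers whose effort they cannot observe. When the price is paid before the work is done, a worker is tempted to take it and do nothing. Zhang and van der Schaar [1] proposed to deter this with a social norm. Each worker carries one of finitely many reputation labels, noisy reports move his label up and down, and a low label isolates him from the market for a while. They treat the number of labels as a design parameter, and they optimize over protocols that are *sustainable*, in the sense that an active worker always wants to work.

The label is everything the website remembers about a worker. It is therefore natural to ask how much welfare a given number of labels can buy, if the designer may use them in any way at all.

Earlier work treats patience, rather than memory, as the scarce resource. With public records and constant effort, noisy monitoring keeps welfare away from the optimum [2], and longer feedback profiles do not help [3]. Efficiency can be approached through long reviews [4] or delayed feedback [5]; see [6] for rates of convergence in the discount factor. These constructions use records that grow as the loss shrinks. In a related exchange model, Xiao and van der Schaar [7] reach the optimum with binary ratings, but their platform also tracks real-valued continuation payoffs.

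In this paper we count all of the website's memory, and show that it can be exponentially smaller than any conventional social norm requires. A precise record must be kept by someone, but it can be kept by the worker whom it disciplines. This is delicate because he would like to falsify it, has no way of sending messages, and is observed only through noisy reports.

Several of our tools come from elsewhere. Checking a large untrusted memory with a small secret one is the idea behind memory checkers [8] and finite-state verifiers [9]. Signaling through payoff-relevant actions is studied in [10]. Error probabilities that are exponential in the number of states go back to Hellman and Cover [11], whose data source is not strategic. Gaps between public and private memory are known in zero-sum stochastic games [12]. To our knowledge, none of these works gives the bounds below, or lets a principal delegate the performance record to the agent.

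Our contributions are as follows.

(1) We prove that a loss of ε requires (labels) × (worker's memory states) = Ω(1/ε). Sustainable protocols, and all protocols with public labels, therefore need Ω(1/ε) labels.

(2) We construct a randomized protocol with O(log(1/ε)) partly hidden labels under which every best response of a sufficiently patient worker loses at most ε. We prove that this order is optimal.

(3) We give an explicit ε-best response to this protocol that meets the bound in (1) up to a factor O(log³(1/ε)).

(4) We show that the same design lets the website collect almost the whole margin between price and cost from sufficiently patient workers.

Section II describes the model. Section III gives the lower bounds, and Section IV presents the protocol. Section V treats revenue, and Section VI concludes. The longer proofs are in the appendices.

## II. System Model

### A. Stage game

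We follow [1]. Workers are long-lived and identical, and requesters report truthfully, so it suffices to consider one worker. In each period t = 0, 1, … he is either *active* or *isolated*. An isolated worker earns 0.

An active worker is prepaid the share w = λp of the flat price p, and chooses an action H or L. Action H costs him c, where 0 < c < w, and creates a benefit V > c. Action L costs nothing and creates nothing. The requester reports "good" after H and "bad" after L, except that each report is independently reversed with a known probability α ∈ (0, 1/2). We write

$$\Delta=1-2\alpha,\qquad \rho=\frac{1-\alpha}{\alpha}.$$

### B. Protocols

A *protocol with N labels* consists of:

- a set Θ of N labels, each active or isolated, and an initial distribution;
- a reputation scheme τ, which draws the next label from a distribution depending on the current label and, if it is active, on the report;
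- a display map, which assigns to each label the symbol shown to the worker. The symbol always reveals whether he is active.

The administrator has no clock and no memory besides the label. Labels are *public* if the display map is injective. The protocols of [1] are public and deterministic.

The worker knows the protocol and sees the displays and his own actions. All our results hold whether or not he also sees the reports.

A strategy has *memory M* if it is run by a possibly randomized automaton with M states. The action depends on the state and the current display. The next state depends on these, on the action, and on the report if it is visible. The reputation-based strategies of [1] have memory 1.

### C. Utilities

Let $u_t$ be the worker's payoff in period t and δ ∈ (0,1) his discount factor. Put

$$U_t=(1-\delta)\,\mathbb E\sum_{n\ge0}\delta^n u_{t+n}.$$

**Definition 1 {Best Response}.** A strategy is a *γ-best response* if, for every t, switching to another strategy from period t onward cannot raise $U_t$ by more than γ. A *best response* is the case γ = 0. A protocol is *sustainable* if playing H whenever active is a best response.

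Best responses are exactly the maximizers of $U_0$, and they exist by compactness.

**Definition 2 {Welfare Loss}.** Let I be the long-run expected frequency of isolated periods, and S that of active periods in which L is played. The *loss* is ℓ = I + S.

Limits are taken along any sequence of horizons on which they exist, and our bounds hold for every such sequence. The total surplus per period, including the website's commission, is (V−c)(1−ℓ). Thus ℓ is the relative distance from Pareto efficiency. The worker's long-run average payoff is

$$\bar u=(w-c)+cS-(w-c)I. \tag{1}$$

Since payoffs are bounded, $\bar u$ is also the time average of $U_t$. Suppose that the worker can obtain $U_t\ge v_t$ by switching in period t, and that the $v_t$ have time average $\bar v$. Then every γ-best response satisfies

$$\bar u\ge \bar v-\gamma. \tag{2}$$

## III. Limits on Protocol Design

The designer minimizes ℓ over protocols with N labels, subject to the worker playing a best response. We first show that the two parties together must remember a great deal.

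**Theorem 1 (Memory Trade-off).** For every δ and every protocol with N labels, a γ-best response with memory M satisfies

$$2w\ell+\gamma\ \ge\ \frac{\alpha c}{4NM}.$$

If labels are public, the inequality holds with M = 1 for every γ-best response, whatever its memory.

*Proof*: See Appendix A. ∎

The reason is that a chain with NM states barely notices a shirking rate of order 1/(NM). A sustainable protocol has a best response of memory 1, so its loss is Ω(1/N) even if its labels are hidden. To do better, a protocol must both hide its labels and rely on the worker's memory.

The next theorem limits what can be gained in this way.

**Theorem 2 (Universal Lower Bounds).** For every δ and every protocol with N labels, every best response satisfies

$$\ell\ \ge\ \frac cw\,\rho^{-2(N-1)}\qquad\text{and}\qquad \ell\ \ge\ \frac{c\,(1-\delta)}{2\rho w}.$$

*Proof*: See Appendix A. ∎

A loss of ε therefore needs Ω(log(1/ε)) labels and 1−δ = O(ε). We next attain the first bound up to a constant factor, with patience that is polynomial in 1/ε.

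## IV. The Ledger Protocol

### A. Rules

The worker's record is a debt, written in denominations 1, 2, 4, …, 2^J. Bad reports tend to raise it and good reports tend to lower it. From time to time the worker exchanges two units of one denomination for one unit of the next. He can keep all balances small only while the debt is moderate. The administrator watches a single denomination, and the worker does not know which.

Let z > 0 be small, and set

$$\beta=\frac{w+c}{w-c},\qquad J=\Big\lceil\log_2\Big(1+\frac5z\ln\frac1z\Big)\Big\rceil,\qquad K=\Big\lceil\frac{12\ln(1/z)}{\ln\rho}\Big\rceil,$$

$$f=z^{12},\qquad g=z^{13},\qquad s=z^{19},\qquad b=z^{22},\qquad D=\frac{\beta(J+1)}{b}.$$

Play is divided into *blocks*. A block has accounts 0, …, J with integer balances $x_0,\dots,x_J$, and a pointer i ∈ {0, …, J−1}. All of these start at 0. The *debt* is

$$X=\sum_{j=0}^J2^jx_j.$$

At the start of each block the administrator secretly draws a fresh index j\* uniformly from {0, …, J}. The block begins with an ordinary period, and the worker is active throughout it.

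(1) *Ordinary periods.* After the report, at most one of the following three events occurs.

- With probability s, the report is sampled. A sampled bad report becomes a *debit*, adding 1 to $x_0$, with probability 1−α. A sampled good report becomes a *credit*, subtracting 1 from $x_0$, with probability α+z. Debits and credits are called *entries*.
- With probability g, a session opens in the next period.
- With probability b, the block ends and a new one begins.

(2) *Sessions.* A counter starts at 0. It rises by one after a good report, falls by one after a bad report, and freezes on reaching ±K. After each period, the session closes with probability f. At the close, let ξ = 1 if the counter is positive and ξ = −1 otherwise, and update

$$x_i\leftarrow x_i-2\xi,\qquad x_{i+1}\leftarrow x_{i+1}+\xi,\qquad i\leftarrow (i+1)\bmod J.$$

This transfer leaves X unchanged. Ordinary periods then resume.

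(3) *Audit.* As soon as $|x_{j^*}|>3$, the block is cut short and the worker is isolated. After each isolated period, a new block begins with probability 1/D.

The display has six symbols. Two are "session" and "isolated". In an ordinary period it shows "new block", "debit" or "credit" if that event has just occurred, and is blank otherwise.

The rules mention J+1 balances, but the administrator does not have to store them.

**Proposition 1.** The ledger protocol can be implemented with at most 105J + 56K + 29 labels.

*Proof*: Within a block, the label stores:

- the type of j\*, namely 0, J, or neither;
- the offset d = (i − j\*) mod J;
- the balance $x_{j^*}\in\{-3,\dots,3\}$;
- the displayed symbol.

This gives at most 3·J·7·5 labels. Entries affect $x_{j^*}$ only for type 0. A session affects it only if d = 0 and the type is not J, or if d = J−1 and the type is not 0. These are four type–offset pairs, and only for them is the counter stored. This adds 4·7·(2K+1) labels. Sessions close independently of the counter, so omitting it elsewhere does not change what the worker sees. One more label serves for isolation. ∎

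The counts J and K are added rather than multiplied, because the administrator decodes only the sessions that concern the audited account.

### B. The bookkeeping strategy

The worker can track the ledger from the displays, assuming that his transfers are decoded as he intends. The *bookkeeping strategy* uses these private books as follows.

- In an ordinary period, play H if X > 0 and L if X ≤ 0.
- Throughout a session with pointer i, play H if $x_i\ge0$ and L otherwise. The intended transfer is ξ = 1 in the first case and ξ = −1 in the second.
- If a balance in the books leaves [−3, 3], play H until the next block.

### C. Performance

In Propositions 2–4 we assume that z is below a threshold depending only on α, and that

$$6\beta(J+1)z\le1,\qquad 1-\delta\le z/D. \tag{3}$$

We first show that no strategy can free-ride much without being isolated in return.

**Proposition 2.** Take any strategy and any window of n consecutive periods. Let $S_n$ and $I_n$ count the plays of L and the isolated periods in the window. Then

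$$\mathbb E S_n\le \frac{3z}{\Delta}\,n+\frac{\mathbb E I_n}{\beta}+6D.$$

*Proof*: See Appendix B. ∎

On the other hand, a worker who keeps his books is rarely punished.

**Proposition 3.** Bookkeeping has memory O(J2^J). After any history, a worker who adopts it from the next block onward obtains $U_t\ge(w-c)(1-3z)$.

*Proof*: See Appendix B. ∎

Together, these two facts control all best responses, although we never compute one.

**Proposition 4.** Every γ-best response to the ledger protocol has

$$\ell\le \frac{21\beta z}{\Delta}+\frac{4\gamma}{w-c}.$$

Moreover, bookkeeping is a (9wz/Δ)-best response.

*Proof*: See Appendix B. ∎

We can now state the main result.

**Theorem 3 (Logarithmically Many Labels Suffice).** Fix α, c and w. There is a constant C such that, for all sufficiently small ε, some protocol with at most C ln(1/ε) labels has the following properties for every δ ≥ 1−ε²⁴.

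(1) Every best response has loss at most ε. More generally, every γ-best response has loss at most ε + 4γ/(w−c).

(2) There is an ε-best response with loss at most ε and memory at most Cε⁻¹ln²(1/ε).

*Proof*: Use the ledger protocol with z = ε/C₁, where C₁ is large enough that

$$\frac{9wz}{\Delta}\le\varepsilon\qquad\text{and}\qquad \frac{21\beta z}{\Delta}+\frac{36wz}{\Delta(w-c)}\le\varepsilon.$$

Then J and K are O(ln(1/ε)), and 2^J = O(ε⁻¹ln(1/ε)). Since z/D = z²³/(β(J+1)), condition (3) holds for small ε. Apply Propositions 1, 3 and 4. ∎

In part (2), the product of labels and memory is O(ε⁻¹ln³(1/ε)), while Theorem 1 requires Ω(1/ε). So the total memory is nearly the least possible, and almost all of it belongs to the worker.

**Corollary 1.** Fix α, c and w. Let ℓ\*(N, δ) be the infimum of the loss over protocols with N labels and best responses to them. Once N and 1/(1−δ) are large enough,

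$$\ln\frac1{\ell^*(N,\delta)}=\Theta\Big(\min\Big\{N,\ \ln\frac1{1-\delta}\Big\}\Big).$$

*Proof*: Combine Theorem 2 with Theorem 3 for $\varepsilon=\max\{e^{-N/C},(1-\delta)^{1/24}\}$. ∎

Theorem 1 of [1] states that, within the ladder protocols considered there, nothing is lost by imposing sustainability. That reduction does not extend to general protocols. For sufficiently patient workers, the best loss is $e^{-\Theta(N)}$, whereas always working costs Ω(1/N).

## V. Protocol Design for Revenue Maximization

As in [1], the website's revenue per period is (p−w)(1−I), and the designer may choose w = λp. Since w > c, revenue is less than p−c. The ledger protocol approaches this bound and efficiency at the same time.

**Corollary 2.** Fix α and p > c. For all sufficiently small ε, there are a sharing ratio λ and a protocol with O(ln(1/ε)) labels with the following property. If δ ≥ 1−ε⁷¹, every best response gives loss at most ε and revenue at least (p−c−ε)(1−ε).

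*Proof*: Take w = c+ε and z = ε³. Then β = O(1/ε), so (3) holds for small ε. Proposition 4 gives I ≤ ℓ = O(ε²). ∎

## VI. Conclusion

We have determined, up to a constant factor, the number of reputation labels needed to come within ε of efficiency with patient workers in the crowdsourcing model of [1]. Public labels and sustainable protocols need at least order 1/ε. Order log(1/ε) is necessary and sufficient when the worker keeps the record and the website audits it in secret.

The result is asymptotic. Its constants are large, and the protocol uses very small transition probabilities and knowledge of α. We have not determined the best constant in front of log(1/ε), or the least patience with which logarithmically many labels suffice.

## Appendix A: Lower Bounds

We use a discounted form of O'Cinneide's perturbation bound [13].

**Lemma 1.** Let P and P′ be stochastic matrices on n states with $r_1P\le P'\le r_2P$ entrywise, where $0<r_1\le1\le r_2$. Let π be a stationary distribution of P, and put

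$$\pi'=(1-\delta)\sum_{t\ge0}\delta^t\,\pi (P')^t,\qquad R=(r_2/r_1)^{n-1}.$$

Then π/R ≤ π′ ≤ Rπ.

*Proof*: The support of π is closed under P, and hence under P′. On this support, consider

$$Q=\delta P+(1-\delta)\mathbf 1\pi,\qquad Q'=\delta P'+(1-\delta)\mathbf 1\pi.$$

These chains are irreducible, their stationary distributions are π and π′, and $r_1Q\le Q'\le r_2Q$.

The Markov chain tree theorem [14] says that the stationary probability of a state in an irreducible chain is proportional to a sum over spanning trees directed toward that state. Each tree contributes the product of the transition probabilities on its edges. All trees have the same number k ≤ n−1 of edges. Passing from Q to Q′ therefore multiplies each sum, and the normalizing constant, by a factor in $[r_1^k,r_2^k]$. ∎

We also use the following reduction. Given any strategy, pass to a subsequence of horizons on which the expected frequencies of label–action pairs converge. Let π be the limiting distribution of labels, and σ the conditional distribution of the action given the label (arbitrary where π vanishes). Given the past, the law of the next label depends only on the current label and action. Hence π is stationary for the chain driven by σ, and (π, σ) reproduces I, S and $\bar u$. We call (π, σ) the *occupation pair*.

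**Proof of Theorem 1.** The label and the worker's memory state form a Markov chain P on n = NM states. Let π be the limit of the time averages of its distributions. This is a stationary distribution of P.

Put η = α/(2n), and consider the following deviation from period t onward. Whenever the automaton proposes H, the worker plays L with probability η, but updates the automaton as if he had played H. After a proposal of H, a bad report now has probability q = α+Δη. The new chain P′ satisfies Lemma 1 with $r_1=(1-q)/(1-\alpha)$ and $r_2=q/\alpha$. Since q ≤ 1−α and Δ ≤ 1−α,

$$\ln\frac{r_2}{r_1}=\int_\alpha^q\frac{dy}{y(1-y)}\le\frac{\Delta\eta}{\alpha(1-\alpha)}\le\frac1{2n}.$$

Thus R < 2.

Let I′, S′ and A′ be the probabilities under π′ of isolation, of a proposal of L, and of a proposal of H. By Lemma 1,

$$I'\le2I,\qquad S'\ge S/2,\qquad A'\ge(1-\ell)/2.$$

The value of the deviation is linear in the distribution at time t, so its time average is

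$$\bar v=(w-c)+cS'-(w-c)I'+c\eta A'.$$

By (1) and (2),

$$\gamma\ge \frac{c\eta(1-\ell)}2-(w-c)I-\frac{cS}2\ge\frac{c\eta}2-2w\ell.$$

This is the first claim.

If labels are public, take the occupation pair (π, σ) of the given strategy. The worker can switch in any period to the above perturbation of σ, since he sees his label. The same argument then applies with n = N. ∎

**Proof of Theorem 2.** Let (π, σ) be the occupation pair. Let P be the label chain driven by σ, and P′ the chain under constant play of L. All report probabilities lie in [α, 1−α], so P/ρ ≤ P′ ≤ ρP.

By Lemma 1, switching to constant L has time-averaged value at least $w(1-\rho^{2(N-1)}I)$. By (1) and (2),

$$c\le cS+w\rho^{2(N-1)}I\le w\rho^{2(N-1)}\ell.$$

For the second bound, let the worker replace H by L in period t alone, and then continue as if he had played H. This raises his expected payoff in period t by c·Pr(H is played at t). It multiplies the probability of any later event by at most ρ.

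The expected payoff in a later period therefore falls by at most c·Pr(L) + ρ(w−c)·Pr(isolated), where the probabilities refer to the original strategy. Averaging the best-response condition over t gives

$$(1-\delta)c(1-\ell)\le\rho w\ell.$$

Since (1−δ)c ≤ ρw, the bound follows. ∎

## Appendix B: Analysis of the Ledger Protocol

We take z small enough that all the rules use valid probabilities, J ≥ 2, and

$$6\cdot2^J\le z^{-2},\qquad Jz\le1,\qquad z\Big(1+\frac K\Delta\Big)\le1,\qquad 3z\le\Delta,\qquad (1-\alpha)^2\ge(1+2z)\alpha(\alpha+z).$$

These conditions involve only z and α.

The *unaudited block* is a block run with rule (3) disabled, while the worker responds to the displays as usual. Its course is independent of j\*. The real block is the unaudited block cut off when $|x_{j^*}|$ first exceeds 3. Under any strategy, the unaudited block contains in expectation:

- 1/b ordinary periods;
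- at most s/b = z⁻³ entries;
- g/b = z⁻⁹ sessions, occupying g/(bf) = z/b periods in total.

A *cycle* is a real block together with the isolation that follows it, if any. Let T be its length. Two facts hold under every strategy.

(a) A cycle ends in any given period with conditional probability at most b, because 1/D ≤ b. Hence T stochastically dominates a geometric variable with mean 1/b.

(b) After any history, the expected remaining length of the current cycle is at most 1/f + 1/b + z/b + D ≤ 2D.

**Proof of Proposition 2.** Consider one cycle, and condition on everything before it. Let $\hat S$ and $\hat I$ count its plays of L and its isolated periods.

Say that the unaudited block *overflows* if some balance leaves [−3, 3], and let ω be the probability of this event. Let ν be the time of the first overflow, or the end of the block if there is none. Before ν all balances are in range, and X moves by at most 1 per period. Hence

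$$X_\nu\le3(2^{J+1}-1)+1\le z^{-2}.$$

In an ordinary period, the expected change of X is −s(1−α)z under H and s(Δ−αz) under L. In both cases it is at least $s(\Delta\mathbf 1_{\{L\}}-z)$. Sessions do not change X. The increments are bounded and ν has finite mean, so optional stopping applies. It shows that the expected number of ordinary periods up to ν in which L is played is at most

$$\frac1\Delta\Big(\frac{z^{-2}}s+\frac zb\Big)=\frac{2z}{\Delta b}.$$

After an overflow, at most 1/b ordinary periods remain in expectation. Counting every session period as a play of L as well, we obtain

$$\mathbb E\hat S\le\frac{3z}{\Delta b}+\frac\omega b.$$

Since j\* is independent of the unaudited block, an overflow involves account j\* with conditional probability at least 1/(J+1). Therefore

$$\mathbb E\hat I\ge \frac{D\omega}{J+1}=\frac{\beta\omega}b.$$

Together with (a), this gives

$$\mathbb E\hat S\le\frac{3z}\Delta\,\mathbb ET+\frac{\mathbb E\hat I}\beta. \tag{4}$$

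Now sum (4) over the cycles that start inside the window. This is legitimate because whether a cycle starts there is determined before it is played. By (b), the last such cycle overshoots the window by at most 2D periods in expectation. A cycle already in progress when the window opens contributes at most 2D to $\mathbb ES_n$. Thus

$$\mathbb ES_n\le2D+\frac{3z}\Delta(n+2D)+\frac{\mathbb EI_n+2D}\beta.$$

The claim follows because 3z/Δ ≤ 1 and β ≥ 1. ∎

**Proof of Proposition 3.**

*Step 1: three unlikely events.* Consider an unaudited block in which the worker follows the first two rules of bookkeeping throughout. His books always give the true value of X, because transfers preserve it. We show that each of the following events has probability at most z².

(E1) *|X| reaches 2^J.* When X > 0 he plays H, and a credit is 1+z/α ≥ 1+2z times as likely as a debit. When X < 0 he plays L, and a debit is at least 1+2z times as likely as a credit, by our choice of z. So $(1+2z)^{|X|}$ is a supermartingale during each excursion from 0. An excursion reaches $|X|=2^J$ with probability at most

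$$(1+2z)^{-(2^J-1)}\le e^{-z(2^J-1)}\le z^5.$$

Each excursion begins with an entry, so there are at most z⁻³ excursions in expectation.

(E2) *Two entries occur with no session of pointer 0 between them.* After an entry, at most J/g ordinary periods pass in expectation before such a session opens. A further entry occurs in that time with probability at most Js/g = Jz⁶. Summing over entries gives Jz³ ≤ z².

(E3) *Some session yields an unintended transfer.* Within a session, the counter moves in the intended direction with probability 1−α. By the gambler's ruin formulas, it freezes at the wrong end with probability at most $\rho^{-K}\le z^{12}$, and it freezes after at most K/Δ periods in expectation. The session closes before the counter freezes with probability at most fK/Δ. Summing over sessions gives z³(1+K/Δ) ≤ z².

*Step 2: otherwise there is no overflow.* Suppose that none of these events occurs. Then the worker's books are correct.

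Each account j < J receives at most one increment of ±1 before its first outgoing transfer, and at most one between consecutive outgoing transfers. An outgoing transfer replaces x by x−2 if x ≥ 0, and by x+2 otherwise. It therefore maps [−3, 3] into [−2, 2]. By induction, $|x_j|\le3$ throughout for all j < J. For the last account,

$$2^J|x_J|\le|X|+3(2^J-1)<4\cdot2^J,$$

so $|x_J|\le3$ as well. Hence the third rule of bookkeeping is never invoked and the audit is passed. A cycle of bookkeeping thus contains isolation with probability at most 3z².

*Step 3: payoff.* Under bookkeeping, cycles are independent and identically distributed. Let Y be the expected discounted number of isolated periods, counted from the start of a block. Then

$$Y\le3z^2D+\mathbb E[\delta^T]\,Y.$$

By (a), and since 1−δ ≤ b,

$$1-\mathbb E[\delta^T]\ge\frac{1-\delta}{1-\delta+\delta b}\ge\frac{1-\delta}{2b}.$$

Therefore (1−δ)Y ≤ 6z²bD = 6β(J+1)z² ≤ z, by (3).

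Every active period pays at least w−c, and no payoff is negative. By (b), the wait for the next block has an expected discount factor of at least 1−2D(1−δ) ≥ 1−2z. Hence

$$U_t\ge(w-c)(1-2z)(1-z)\ge(w-c)(1-3z).$$

*Step 4: memory.* In the worker's books, each account j ∉ {0, i, J} has had equally many incoming and outgoing transfers. By induction, its balance lies in {−2, 0} if this number is even and in {−1, 1} if it is odd. The parity is determined by i and by the parity of the number of completed rounds of the pointer.

It therefore suffices to store one bit for each such account, the three remaining balances, the pointer, the parity of the round, and whether the previous display was "session". One further state handles the third rule. This makes O(J2^J) states. ∎

**Proof of Proposition 4.** Write γ′ = γ/(w−c), and note that c/(w−c) ≤ β/2. Proposition 3, together with (1) and (2), gives

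$$I\le3z+\gamma'+\frac\beta2S.$$

Proposition 2 gives S ≤ 3z/Δ + I/β. Substituting, we obtain I ≤ 6z + 2γ′ + 3βz/Δ. Hence

$$\ell\le2I+\frac{3z}\Delta\le\frac{21\beta z}\Delta+4\gamma'.$$

For the second claim, take any strategy and any t, and put

$$A_n=\mathbb E\sum_{m<n}\big(u_{t+m}-(w-c)\big)=c\,\mathbb ES_n-(w-c)\,\mathbb EI_n.$$

Since c/β ≤ w−c, Proposition 2 gives $A_n\le3czn/\Delta+6cD$. Summation by parts yields

$$U_t-(w-c)=(1-\delta)^2\sum_{n\ge1}\delta^{n-1}A_n\le\frac{3cz}\Delta+6cD(1-\delta)\le\frac{9cz}\Delta.$$

Bookkeeping has $U_t\ge(w-c)(1-3z)$ for every t, by Proposition 3. No switch can therefore gain more than 9cz/Δ + 3(w−c)z ≤ 9wz/Δ. ∎
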